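# Smooth binary control problems have the landscape of their relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether a differentiable set function on a separable finite atomless measure space can have an optimization landscape different from that of its relaxation. Suppose the relaxed objective is continuously Fréchet differentiable in the $L^1$ norm. We show that, for every $\varepsilon>0$, a homeomorphism from the $[0,1]$-valued controls onto the measurable sets changes the objective by less than $\varepsilon$. We also construct a deformation retraction onto the measurable sets which nearly preserves the objective and exactly preserves finitely many regular equality constraints. No compactness or weak continuity is assumed, and the results apply to convex problems on which sum-up rounding fails. Finally, a relaxation need not be given in advance: every set function with bounded gradient densities and a uniform quadratic Taylor remainder has exactly one differentiable relaxation.

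**Keywords** Binary optimal control · Set functions · Relaxation · Rounding

**Mathematics Subject Classification** 49J45 · 49J50 · 90C48 · 57N20

## 1 Introduction

Hahn, Leyffer and Sager [12] develop a trust-region method for problems of the type

$$\min_{U\in\Sigma}\ \mathcal J(U),\qquad \mathcal J=J\circ\nu. \tag{1}$$

Here $(\Omega,\Sigma,\mu)$ is a finite atomless measure space, $\nu$ is a vector measure with values in a Banach space $Y$ and $\|\nu(D)\|_Y\le C\mu(D)$, and $J$ is continuously Fréchet differentiable. Their method moves from set to set in the metric $\mu(U\triangle V)$ and never leaves $\Sigma$.

The bound on $\nu$ yields a bounded operator $T\colon L^1(\mu)\to Y$ with $T\chi_U=\nu(U)$. After replacing $J$ by $J\circ T$, we may take $Y=L^1(\mu)$. Problem (1) then has the relaxation

$$\min_{w\in K}\ J(w),\qquad K:=\{w\in L^1(\mu)\mid 0\le w\le 1\}. \tag{2}$$

The indicator functions form a closed, nowhere dense subset $B$ of $K$. One might expect that confinement to $B$ separates valleys, raises mountain passes, or creates local minima, all of which would matter to a descent method. This leads to our question: *does the metric space of sets carry a smooth optimization landscape of its own?* We show that, up to an arbitrarily small error, it does not.

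Existing comparisons of (1) and (2) rest on weak convergence. Sum-up rounding produces binary controls that converge weakly-$*$ to a given relaxed control, and continuity of the state under this convergence closes the gap between the optimal values [18, 16]. The work closest to ours is that of Manns et al. [15]. They add a compactness assumption to the setting of [12] and prove that weak-$*$ accumulation points of the method are stationary for (2). For differential inclusions there are relaxation theorems with continuous dependence on parameters [11], and sets such as $B$ are known to be absolute retracts [5]. These results do not control the values of a general differentiable objective. Indeed, Sect. 4.1 gives a convex objective that satisfies the hypotheses of [12], but whose values do not converge under sum-up rounding.

Our mechanism is instead that Fréchet differentiability in $L^1$ is a very rigid property. Bonic and Frampton [4] and Deville and Matheron [7] show that on certain Banach spaces, smooth maps are determined by their boundary values. We prove a parametrized statement of this kind, with the extreme points of $K$ in place of the boundary. We measure progress toward extreme points by a concave functional, an idea from the Baire category method for differential inclusions (see [6]), and use it in the order underlying Ekeland's principle [9]. Our construction of relaxations is modeled on Owen's multilinear extension [17] and on the extension of games to ideal sets by Aumann and Shapley [1].

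**Contribution** Let the measure space be separable.

1. If $J$ is continuously differentiable, then $K$ deforms onto $B$ with an arbitrarily small change in $J$. Finitely many continuously differentiable equality constraints can be kept exactly if they satisfy Robinson's constraint qualification (Theorem 1). In particular, each strict sublevel set of (1) is a strong deformation retract of the corresponding sublevel set of (2).
2. Under the same assumption on $J$ and without constraints, there is for every $\varepsilon>0$ a homeomorphism $h\colon K\to B$ with $|J\circ h-J|<\varepsilon$ (Theorem 2). To our knowledge, this is new even for weakly continuous objectives.
3. Every set function with bounded gradient densities that satisfies the remainder estimate of [12, Lemma 3] has exactly one differentiable relaxation (Theorem 3). The first two results therefore apply to it.

These results are structural. We do not bound the number of switches created by the deformation, and we claim no regularity of $h$ beyond continuity. In general, $\varepsilon$ cannot be zero.

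**Outline** Section 2 fixes notation and lists the results we quote. Section 3 contains the theorems and their proofs. Section 4 tests the hypotheses on examples, and Sect. 5 concludes.

## 2 Preliminaries and notation

We identify sets that differ by a nullset, and we identify sets with their indicator functions. We assume throughout that the metric space $\Sigma$ is separable, as it is for finite Borel measures on $\mathbb R^d$. After normalization, it is isomorphic to the Lebesgue measure algebra of the unit interval [3, Thm. 9.3.4]. We therefore take $\Omega=[0,1]$ with Lebesgue measure $\mu$.

Controls carry the $L^1$ norm $\|\cdot\|$, and $\mathbb R^m$ carries the $\ell^1$ norm $|\cdot|$. We define

$$P(w):=\int_\Omega w(1-w)\,\mathrm d\mu\qquad\forall w\in K.$$

The functional $P$ is 1-Lipschitz, takes values in $[0,\frac14]$, and vanishes exactly on $B$.

A map $\Phi$ from $K$ to a Banach space $Z$ is *differentiable* if, for each $w\in K$, there is a bounded linear operator $\Phi'(w)\colon L^1\to Z$ with

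$$\Phi(v)=\Phi(w)+\Phi'(w)(v-w)+o(\|v-w\|)\qquad\text{for }v\in K.$$

This operator is unique, because $K-w$ spans a dense subspace. The map is $C^1$ if $\Phi'$ is continuous in the operator norm. Derivatives of scalar maps are identified with elements of $L^\infty$.

An *$\ell^2$-manifold* is a separable metrizable space that is locally homeomorphic to $\ell^2$. We call a continuous map $f\colon E\to X$ *shrinkable* if it has a continuous right inverse $\sigma$ and there is a homotopy from $\mathrm{id}_E$ to $\sigma\circ f$ along whose tracks $f$ is constant. Such a map is in particular a fine homotopy equivalence. We use the following facts.

- **(F1)** A bounded operator from $L^1$ to a reflexive space maps weakly null sequences to norm null sequences (Dunford–Pettis; see [8, Ch. III]).
- **(F2)** The measurable maps from $[0,1]$ to a separable complete metric space with more than one point form, under convergence in measure, a space homeomorphic to $\ell^2$ [2]. In particular, $K$ and $B$ are homeomorphic to $\ell^2$.
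- **(F3)** If $W$ is a separable, completely metrizable absolute neighborhood retract (ANR), then $W\times\ell^2$ is an $\ell^2$-manifold [19].
- **(F4)** If $f\colon E\to X$ is a fine homotopy equivalence between $\ell^2$-manifolds and $\mathcal U$ is an open cover of $X$, then there is a homeomorphism $a\colon E\to X$ such that, for every $x$, the points $a(x)$ and $f(x)$ lie in a common member of $\mathcal U$ [10, Thm. 3.4].
- **(F5)** Homotopy equivalent $\ell^2$-manifolds are homeomorphic [13].

We will repeatedly choose small parameters in a continuous way.

**Lemma 1** *Let $X$ be a metric space, and let $\mathcal A(x,s)$ be a statement about $x\in X$ and $s>0$. Suppose that every point has a neighborhood $N$ and a number $s_N\in(0,1]$ such that $\mathcal A$ holds on $N\times(0,s_N]$. Then there is a continuous $\sigma\colon X\to(0,1]$ such that $\mathcal A(x,s)$ holds whenever $0<s\le\sigma(x)$.*

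*Proof* Take a locally finite partition of unity $(\psi_N)$ subordinate to these neighborhoods, and set $\sigma:=\sum_N s_N\psi_N$. For each $x$, we have $\sigma(x)\le s_N$ for some $N$ containing $x$. □

## 3 Rounding and relaxation

Section 3.1 constructs a small step toward $B$. Section 3.2 iterates this step, and Sect. 3.3 turns the resulting deformation into a change of variables. Section 3.4 constructs relaxations of abstract set functions.

We allow a vector-valued map $\Phi$, which may collect the objective, inequality constraints, and a state.

**Assumption 1** Let $Z$, $\Phi\colon K\to Z$, $c\colon K\to\mathbb R^m$, and $\Lambda\subseteq\mathbb R^m$ satisfy the following:

1. $Z$ is a reflexive Banach space;
2. $\Phi$ and $c$ are $C^1$; and
3. every nonbinary $w\in M:=c^{-1}(\Lambda)$ satisfies $0\in\operatorname{int}\big(c'(w)(K-w)\big)$.

Assumption 1.3 is Robinson's constraint qualification. We admit $m=0$, in which case it is void and $M=K$.

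For $\varepsilon>0$, we write $w\preceq_\varepsilon v$ if $c(v)=c(w)$ and

$$\|v-w\|\le4\big(P(w)-P(v)\big),\qquad \|\Phi(v)-\Phi(w)\|_Z\le\varepsilon\big(P(w)-P(v)\big). \tag{3}$$

This relation is reflexive, transitive, and closed. If $w$ is binary, then $w\preceq_\varepsilon v$ forces $v=w$.

### 3.1 Partial rounding steps

We apply classical pulse-width modulation to a fraction of the domain. For $\tau\in(0,1]$ and real $N\ge1$, let

$$I_j:=\Big[\frac jN,\frac{j+\tau}N\Big)\cap[0,1],\qquad A:=\bigcup_{j\ge0}I_j.$$

Let $R(w,\tau,N)\in K$ equal $w$ outside $A$. On each $I_j$, let it be the indicator function of the initial subinterval of length $\int_{I_j}w\,\mathrm d\mu$. We note that

$$\|R(w,\tau,N)-w\|\le\mu(A)\le2\tau. \tag{4}$$

**Lemma 2** *The map $R$ is continuous. If $w_n\to w$ in $K$, $\tau_n\to\tau\in(0,1]$, and $N_n\to\infty$, then $z_n:=R(w_n,\tau_n,N_n)$ satisfies*

$$z_n-w_n\rightharpoonup0\ \text{ in }L^1,\qquad \|z_n-w_n\|\to2\tau P(w),\qquad P(w_n)-P(z_n)\to\tau P(w).$$

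*Proof* On $I_j$, the distance between $R(v,\tau,N)$ and $R(w,\tau,N)$ is $|\int_{I_j}(v-w)\,\mathrm d\mu|$. Hence $R$ is 1-Lipschitz in $w$. For fixed $w$, all interval endpoints depend continuously on $(\tau,N)$, and locally only finitely many intervals occur. Thus $R$ is continuous.

The functions $z_n-w_n$ are bounded by $1$, and their primitives are bounded by $1/N_n$. They therefore converge weakly to zero.

By the Lipschitz property and density, it suffices to prove the other two limits when $w_n=w$ is a fixed continuous function. Rounding a constant $a$ on $I_j$ moves it by $2a(1-a)\mu(I_j)$. With $A_n$ denoting the set $A$ for $(\tau_n,N_n)$, uniform continuity gives

$$\|z_n-w\|=2\int_{A_n}w(1-w)\,\mathrm d\mu+o(1),\qquad P(w)-P(z_n)=\int_{A_n}w(1-w)\,\mathrm d\mu.$$

The claims follow because $\chi_{A_n}$ converges weakly-$*$ to the constant $\tau$. □

Lemma 2 contains the key observation. The decrease in $P$ is proportional to the step length. By contrast, the change in a differentiable map is of lower order if we first choose $\tau$ small and then $N$ large.

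**Lemma 3** *Let Assumptions 1.1 and 1.2 hold. There is a continuous map $S\colon(K\setminus B)\times(0,\infty)\times[0,1]\to K$ such that $z:=S(w,\delta,t)$ equals $w$ if and only if $t=0$, and*

$$\|z-w\|\le\min\big\{\delta,\ 3(P(w)-P(z))\big\},\qquad \|\Phi(z)-\Phi(w)\|_Z+|c(z)-c(w)|\le\delta\|z-w\|.$$

*Proof* Let $F:=(\Phi,c)$, with the sum norm on $Z\times\mathbb R^m$. For $(w,\delta,\tau)\in(K\setminus B)\times(0,\infty)\times(0,1]$ and $z=R(w,\tau,N)$, consider the inequalities

$$0<\|z-w\|<3\big(P(w)-P(z)\big),\qquad \|F'(w)(z-w)\|<\tfrac\delta2\|z-w\|. \tag{5}$$

Let $(w_n,\delta_n,\tau_n)$ converge within this domain, and let $N_n\to\infty$. By Lemma 2, (F1), and the continuity of $F'$, the inequalities (5) hold for large $n$. Hence they hold locally uniformly for all large $N$. Lemma 1 with $s=1/N$ provides a continuous function $N(w,\delta,\tau)$ for which (5) holds.

Set $\tilde R(w,\delta,\tau):=R(w,\tau,N(w,\delta,\tau))$ and $\tilde R(w,\delta,0):=w$. By (4), this map is continuous at $\tau=0$ as well.

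Lemma 1 also provides a continuous $\tau(w,\delta)\in(0,1]$ such that $2\tau\le\delta$ and $\|F'(v)-F'(w)\|\le\delta/2$ for all $v\in K$ with $\|v-w\|\le2\tau$. We define

$$S(w,\delta,t):=\tilde R\big(w,\delta,t\,\tau(w,\delta)\big).$$

The estimates follow from (4), (5), and the mean value inequality on the convex set $K$. □

The step of Lemma 3 slightly violates the equality constraints. We repair this by a continuous version of the Lyusternik–Graves argument.

**Lemma 4** *Let Assumption 1 hold. There are continuous functions $\rho,r\colon M\setminus B\to(0,1]$ and a continuous map $\Gamma$ from $\{(w,z)\in(M\setminus B)\times K\mid\|z-w\|\le r(w)\}$ to $K$ such that*

$$c(\Gamma(w,z))=c(w),\qquad\|\Gamma(w,z)-z\|\le\frac{2}{\rho(w)}|c(z)-c(w)|.$$

*Proof* For $m=0$, take $\Gamma(w,z)=z$. Let $m\geq1$. At each $w_0\in M\setminus B$, Assumption 1.3 gives $\rho\in(0,1]$ and $v_j^\pm\in K$ with $c'(w_0)(v_j^\pm-w_0)=\pm\rho e_j$ for $j=1,\dots,m$. Near $w_0$, we then have

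$$|c'(w)(v_j^\pm-w)\mp\rho e_j|\le\rho/4.$$

These conditions are convex in $(\rho,v_j^\pm)$. A partition of unity therefore gives continuous functions $\rho(w)$ and $v_j^\pm(w)$ that satisfy them on all of $M\setminus B$. We suppress the argument $w$.

By Lemma 1, there is a continuous $a=a(w)\in(0,1]$ such that

$$|c'(x)(v_j^\pm-z)\mp\rho e_j|\le\rho/2 \tag{6}$$

for all $x,z\in K$ within distance $2a$ of $w$. There is also a continuous $r\le a$ such that $\|z-w\|\le r$ implies $|c(z)-c(w)|\le a\rho/2$.

For such $z$ and for $|y|\le a\rho$, let $y_j^\pm$ denote the positive and negative parts of $y_j$, and define

$$\Psi(y):=z+\frac1\rho\sum_{j=1}^m\Big(y_j^+(v_j^+-z)+y_j^-(v_j^--z)\Big).$$

This is a convex combination of elements of $K$, and $\|\Psi(y)-z\|\le|y|/\rho\le a$.

Let $\Theta(y):=y-c(\Psi(y))+c(w)$. By (6), its partial derivatives have norm at most $\frac12$ inside each orthant. Thus $\Theta$ is $\frac12$-Lipschitz on the ball $|y|\le a\rho$. Since $|\Theta(0)|\le a\rho/2$, it maps this ball into itself. Its unique fixed point $y$ satisfies $|y|\le2|c(z)-c(w)|$. By uniqueness and boundedness, $y$ depends continuously on $(w,z)$. We set $\Gamma(w,z):=\Psi(y)$. □

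**Lemma 5** *Let Assumption 1 hold. There is a continuous map $\hat S\colon M\times(0,\infty)\times[0,1]\to M$ such that*

$$\hat S(w,\varepsilon,0)=w,\qquad w\preceq_\varepsilon\hat S(w,\varepsilon,t),$$

*and $\hat S(w,\varepsilon,1)\ne w$ for all $w\notin B$.*

*Proof* For $w\in M\setminus B$, let $b:=\|\Phi'(w)\|+1$. By Lemma 1, we can choose $\delta=\delta(w,\varepsilon)>0$ continuously such that $\|\Phi'\|\le b$ within distance $2\delta$ of $w$ and

$$\delta\le r(w),\qquad\eta:=\frac{2\delta}{\rho(w)}\le\frac1{15},\qquad\delta+b\eta\le\frac\varepsilon4.$$

Let $z:=S(w,\delta,t)$, $\ell:=\|z-w\|$, and $\hat S(w,\varepsilon,t):=v:=\Gamma(w,z)$. Then $c(v)=c(w)$ and $\|v-z\|\le\eta\ell$. Consequently,

$$P(w)-P(v)\ge\tfrac4{15}\ell,\qquad\|v-w\|\le\tfrac{16}{15}\ell,\qquad\|\Phi(v)-\Phi(w)\|_Z\le(\delta+b\eta)\ell\le\tfrac\varepsilon4\ell.$$

This proves $w\preceq_\varepsilon v$. It also shows that $v=w$ if and only if $t=0$.

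For $w\in M\cap B$, we set $\hat S(w,\varepsilon,t):=w$. The resulting map is continuous because $\|\hat S(w,\varepsilon,t)-w\|\le4P(w)$. □

### 3.2 Deformation onto the binary controls

**Theorem 1** (Continuous rounding) *Let Assumption 1 hold. There is a continuous map $H\colon M\times(0,\infty)\times[0,1]\to M$ such that*

$$H(w,\varepsilon,0)=w,\qquad H(w,\varepsilon,1)\in B,\qquad w\preceq_\varepsilon H(w,\varepsilon,t)$$

*for all $w$, $\varepsilon$, and $t$. In particular, $H$ fixes binary controls, preserves $c$, and changes $\Phi$ by at most $\varepsilon P(w)\le\varepsilon/4$.*

*Proof* Let $w_0:=w$ and $w_{n+t}:=\hat S(w_n,\varepsilon,t)$ for $n\in\mathbb N_0$ and $t\in[0,1]$. The point $w_s$ depends continuously on $(w,\varepsilon,s)$ for $s<\infty$. By transitivity, $w_n\preceq_\varepsilon w_s$ for all $s\ge n$.

The numbers $P(w_n)$ decrease, so (3) shows that $(w_n)$ is a Cauchy sequence. Its limit $w_\infty$ satisfies $w_n\preceq_\varepsilon w_\infty$ for all $n$. In particular, $c(w_\infty)=c(w)$ and $w_\infty\in M$. By continuity, $\hat S(w_\infty,\varepsilon,1)=w_\infty$. Lemma 5 now shows that $w_\infty\in B$, and hence $P(w_n)\to0$.

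It remains to prove joint continuity at $s=\infty$. Given $\eta>0$, choose $n$ with $P(w_n)<\eta$. For $(w',\varepsilon')$ close to $(w,\varepsilon)$, the corresponding iterate satisfies $P(w'_n)<\eta$ and $\|w'_n-w_n\|<\eta$. For all $s\in[n,\infty]$, we obtain

$$\|w'_s-w_\infty\|\le4P(w'_n)+\|w'_n-w_n\|+4P(w_n)<9\eta.$$

We define $H(w,\varepsilon,t):=w_{t/(1-t)}$. □

Although Theorem 1 involves a tolerance, it has exact consequences.

**Corollary 1** *Let Assumption 1 hold, let $O\subseteq Z$ be open, and let $X:=M\cap\Phi^{-1}(O)$. Then $X\cap B$ is a strong deformation retract of $X$. If $m=0$, the two spaces are homeomorphic.*

*Proof* Use $H(w,\varepsilon(w),t)$ with $\varepsilon(w):=\min\{1,\operatorname{dist}(\Phi(w),Z\setminus O)\}$. This homotopy stays in $X$. For $m=0$, the two spaces are open subsets of $K$ and $B$, so (F2) and (F5) apply. □

**Corollary 2** *Let $J\colon K\to\mathbb R$ be $C^1$.*

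1. *For every $\alpha$, the set $\{J<\alpha\}\cap B$ is a strong deformation retract of $\{J<\alpha\}$ and is homeomorphic to it. If $J$ is convex, every nonempty strict sublevel set of (1) is contractible.*
2. *Every local minimizer of (1) is a local minimizer of (2) in the $L^1$ norm.*
3. *For two binary controls, the value $\inf_\gamma\max_tJ(\gamma(t))$ over paths $\gamma$ joining them is the same in $B$ as in $K$.*
4. *If the level set $\{J=\alpha\}$ contains no nonbinary stationary point of $J$ or $-J$ on $K$, then it deforms within itself onto its binary points.*

*Proof* The first claim is Corollary 1 with $\Phi=J$.

For the second, let $u$ be binary. The distance $\|w-u\|=\int_\Omega(u+(1-2u)w)\,\mathrm d\mu$ is affine on $K$, so Corollary 1 applies to $\Phi(w)=(J(w),\|w-u\|)$. If an open ball around $u$ contains a relaxed control better than $u$, it therefore contains a binary one.

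For the third claim, compose $\gamma$ with $H(\cdot,\varepsilon,1)$ and let $\varepsilon\to0$.

For the fourth, take $c=J$ and $\Lambda=\{\alpha\}$. Assumption 1.3 then says that $J'(w)(v-w)$ takes both signs as $v$ ranges over $K$, which is the hypothesis. □

To round a single control, continuity of the derivative is not needed. This covers Assumption 1 of [12], which asks only for differentiability.

**Lemma 6** *Let $Z$ be reflexive and let $\Phi\colon K\to Z$ be differentiable. Then $\Phi(B)$ is dense in $\Phi(K)$. In particular, (1) and (2) have the same infimum for every differentiable $J$.*

*Proof* Let $m=0$, $w\in K$, and $\varepsilon>0$. The set $E:=\{v\in K\mid w\preceq_\varepsilon v\}$ is nonempty and closed. Ekeland's principle [9] gives $u\in E$ with

$$P(v)>P(u)-\tfrac14\|v-u\|\qquad\forall v\in E\setminus\{u\}. \tag{7}$$

Suppose that $u\notin B$. Choose $\tau$ so small that the Taylor remainder of $\Phi$ at $u$ is at most $\frac\varepsilon6\|z-u\|$ whenever $\|z-u\|\le2\tau$. By Lemma 2 and (F1), for large $N$ the point $z:=R(u,\tau,N)$ satisfies

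$$0<\|z-u\|\le3\big(P(u)-P(z)\big),\qquad\|\Phi'(u)(z-u)\|_Z\le\tfrac\varepsilon6\|z-u\|.$$

Hence $u\preceq_\varepsilon z$, so $z\in E$. This contradicts (7). Thus $u\in B$, and $\|\Phi(u)-\Phi(w)\|_Z\le\varepsilon/4$. □

### 3.3 Change of variables

The map $H(\cdot,\varepsilon,1)$ is not injective. To obtain a homeomorphism, we compare both $K$ and $B$ with a space of rounding paths.

**Theorem 2** (Change of variables) *Let $Z$ be reflexive and let $\Phi\colon K\to Z$ be $C^1$. For every $\varepsilon>0$, there is a homeomorphism $h\colon K\to B$ such that*

$$\|\Phi(h(w))-\Phi(w)\|_Z<\varepsilon\qquad\forall w\in K.$$

*Proof* It suffices to obtain the bound $4\varepsilon$. Let $H_t:=H(\cdot,\varepsilon,t)$ be given by Theorem 1 with $m=0$, and define

$$\kappa(v,w):=\|\Phi(w)-\Phi(v)\|_Z-\varepsilon\big(P(v)-P(w)\big).$$

The function $\kappa$ satisfies the triangle inequality. By Theorem 1, for all $w\in K$ and $s,t\in[0,1]$,

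$$\kappa(w,H_tw)\le0,\qquad\kappa(H_sw,H_tw)\le\tfrac34\varepsilon. \tag{8}$$

We consider the following spaces with the uniform metric:

$$\Pi:=\{\gamma\in C([0,1],K)\mid\gamma(1)\in B\},$$

$$W:=\{\gamma\in\Pi\mid\kappa(\gamma(s),\gamma(t))<\varepsilon\ \text{ for all }s\le t\}.$$

The space $\Pi$ is separable and complete. It is a retract of the convex set $C([0,1],K)$: add $H_1(\gamma(1))-\gamma(1)$ to $\gamma$ and truncate the values of the controls to $[0,1]$. By Dugundji's extension theorem [14], $\Pi$ is an absolute retract. By compactness of $[0,1]$, the set $W$ is open in $\Pi$. Hence $W$ is a separable, completely metrizable ANR, and $W\times\ell^2$ is an $\ell^2$-manifold by (F3).

We claim that both evaluation maps

$$p\colon W\to K,\quad p(\gamma):=\gamma(0),\qquad\qquad q\colon W\to B,\quad q(\gamma):=\gamma(1),$$

are shrinkable.

For $q$, the constant paths provide a right inverse. The paths $t\mapsto\gamma(\max\{a,t\})$ with $a\in[0,1]$ lie in $W$ and end at $\gamma(1)$. They deform $\gamma$ into the constant path at that point.

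For $p$, a right inverse is $\sigma(w)(t):=H_tw$, which lies in $W$ by (8). For $a\in[0,1]$, we follow $\gamma$ up to time $a$ and round from there:

$$\gamma_a(t):=\begin{cases}\gamma(t),&t\le a,\\ H_{(t-a)/(1-a)}\big(\gamma(a)\big),&t>a.\end{cases}$$

Then $\gamma_1=\gamma$, $\gamma_0=\sigma(p(\gamma))$, $\gamma_a(0)=\gamma(0)$, and $\gamma_a(1)\in B$. The inequality defining $W$ holds for $s\le t\le a$ because $\gamma\in W$, and for $a\le s\le t$ by (8). For $s\le a\le t$, we have

$$\kappa(\gamma_a(s),\gamma_a(t))\le\kappa(\gamma(s),\gamma(a))+\kappa(\gamma(a),\gamma_a(t))<\varepsilon+0.$$

Thus $\gamma_a\in W$.

The map $(\gamma,a)\mapsto\gamma_a$ is clearly continuous where $a<1$. For $t\ge a$, we have $\|\gamma_a(t)-\gamma(a)\|\le4P(\gamma(a))$. The right side tends to zero as $(\gamma,a)\to(\gamma^*,1)$, because $\gamma^*(1)$ is binary. This gives continuity at $a=1$ and proves the claim.

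The maps $(\gamma,x)\mapsto p(\gamma)$ and $(\gamma,x)\mapsto q(\gamma)$ on $W\times\ell^2$ are then shrinkable as well. By (F2), their targets are $\ell^2$-manifolds. We apply (F4) to covers by open sets on which $\Phi$ oscillates by less than $\varepsilon$. This yields homeomorphisms $h_K\colon W\times\ell^2\to K$ and $h_B\colon W\times\ell^2\to B$ with

$$\|\Phi(h_K(\gamma,x))-\Phi(\gamma(0))\|_Z<\varepsilon,\qquad\|\Phi(h_B(\gamma,x))-\Phi(\gamma(1))\|_Z<\varepsilon.$$

Every $\gamma\in W$ satisfies $\|\Phi(\gamma(1))-\Phi(\gamma(0))\|_Z<\frac54\varepsilon$. Therefore $h:=h_B\circ h_K^{-1}$ changes $\Phi$ by less than $4\varepsilon$. □

We may append the primitive $t\mapsto\int_0^tw\,\mathrm d\mu$, as an element of $L^2$, to $\Phi$. This makes $h$ uniformly close to the identity in a metric for the weak-$*$ topology of $K$.

### 3.4 Existence and uniqueness of relaxations

So far, a relaxation was part of the data. However, the convergence proof in [12] uses smoothness only through the estimate

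$$\Big|\mathcal J(U\triangle D)-\mathcal J(U)-\int_Dg_U\,\mathrm d\mu\Big|\le\frac L2\mu(D)^2\qquad\forall U,D\in\Sigma, \tag{9}$$

where $g_U$ is the gradient density. This estimate mentions nothing but sets. We now show that it produces a relaxation by itself.

Divide $\Omega$ into $n$ intervals $I_1,\dots,I_n$ of equal length. Let $\theta_1,\dots,\theta_n$ be independent and uniformly distributed on $(0,1)$. For $w\in K$, let $X_nw\in B$ be the random control that equals the indicator function of $\{w>\theta_i\}$ on $I_i$.

**Theorem 3** (Unique relaxation) *Let $\mathcal J\colon\Sigma\to\mathbb R$ satisfy (9) with $g_U\in L^\infty$ for all $U$. Then exactly one differentiable function $J\colon K\to\mathbb R$ agrees with $\mathcal J$ on $B$. It satisfies $J'(\chi_U)=(1-2\chi_U)g_U$ and*

$$|J(v)-J(w)-J'(w)(v-w)|\le\frac L2\|v-w\|^2\qquad\forall v,w\in K. \tag{10}$$

*The derivative $J'$ has the same Lipschitz constant on $K$ as on $B$, and this constant is at most $3L$. Moreover,*

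$$|\mathbb E\,\mathcal J(X_nw)-J(w)|\le\frac{L\,P(w)}{2n}\qquad\forall w\in K. \tag{11}$$

*Proof* Uniqueness follows by applying Lemma 6 to the difference of two extensions. For existence, let $G_u:=(1-2u)g_U$ for $u=\chi_U$. Then (9) becomes

$$\Big|\mathcal J(v)-\mathcal J(u)-\int_\Omega G_u(v-u)\,\mathrm d\mu\Big|\le\frac L2\|v-u\|^2\qquad\forall u,v\in B. \tag{12}$$

We first show that $u\mapsto G_u$ is Lipschitz. For disjoint sets $A,D$ with measures $a,d>0$, let

$$\Delta(U;A,D):=\mathcal J(U\triangle A\triangle D)-\mathcal J(U\triangle A)-\mathcal J(U\triangle D)+\mathcal J(U).$$

Three applications of (9) at $U$ give $|\Delta|\le L(a^2+ad+d^2)$. Split $A$ into $k$ parts of equal measure and $D$ into $l$ parts of equal measure. Then $\Delta$ telescopes into $kl$ expressions of the same kind, so that $|\Delta|\le L(a^2l/k+ad+d^2k/l)$. Letting $k/l\to a/d$ yields

$$|\Delta(U;A,D)|\le3L\mu(A)\mu(D).$$

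Now let $V=U\triangle D$ and $v=\chi_V$. By (9), up to an error of at most $L\mu(A)^2$,

$$\begin{aligned}\Delta(U;A,D)&\quad\text{equals}\quad\textstyle\int_A(g_V-g_U)\,\mathrm d\mu&&\text{if }A\cap D=\emptyset,\\ \Delta(U;A,D\setminus A)&\quad\text{equals}\quad\textstyle-\int_A(g_V+g_U)\,\mathrm d\mu&&\text{if }A\subseteq D.\end{aligned}$$

Subdividing $A$ removes the quadratic error. Both integrands are therefore bounded in modulus by $3L\mu(D)$ on their respective domains. There, their modulus is $|G_v-G_u|$. Hence $u\mapsto G_u\in L^\infty$ has a Lipschitz constant $L_0\le3L$. In particular, $G$ and $\mathcal J$ are bounded on $B$.

Next, we define

$$J_n(w):=\mathbb E\,\mathcal J(X_nw),\qquad G_n(w):=\mathbb E\,G_{X_nw}.$$

The second expectation is a Bochner integral, since $G$ is continuous on the separable space $B$. On $B$, we have $J_n=\mathcal J$ and $G_n=G$. We also have $\mathbb EX_nw=w$ and $\mathbb E\|X_nv-X_nw\|=\|v-w\|$. Thus $G_n$ is $L_0$-Lipschitz on $K$.

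The random variable $\|X_nv-X_nw\|$ is a sum of $n$ independent terms with values in $[0,1/n]$. Therefore,

$$\mathbb E\|X_nv-X_nw\|^2\le\|v-w\|^2+\frac1{4n}.$$

Let $\xi_i:=\chi_{I_i}\big(X_nv-X_nw-(v-w)\big)$. This function depends only on $\theta_i$, has mean zero, and has norm at most $2/n$. Let $u_i$ be $X_nw$ with its values on $I_i$ replaced by zero. Then $u_i$ is independent of $\theta_i$, and $\|u_i-X_nw\|\le1/n$. Hence

$$\Big|\mathbb E\int_\Omega G_{X_nw}\,\xi_i\,\mathrm d\mu\Big|=\Big|\mathbb E\int_\Omega(G_{X_nw}-G_{u_i})\,\xi_i\,\mathrm d\mu\Big|\le\frac{6L}{n^2}.$$

We apply (12) to the pair $X_nw$, $X_nv$ and take expectations. This gives

$$\Big|J_n(v)-J_n(w)-\int_\Omega G_n(w)(v-w)\,\mathrm d\mu\Big|\le\frac L2\|v-w\|^2+\frac{7L}n.$$

Pass to the limit along a fixed free ultrafilter on $\mathbb N$, in $\mathbb R$ for $J_n(w)$ and weakly-$*$ for $G_n(w)$. We obtain an extension $J$ that satisfies (10). Its derivative is $L_0$-Lipschitz and agrees with $G$ on $B$.

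To prove (11), we use Lindeberg's replacement argument. Let $w^i$ equal $X_nw$ on $I_1\cup\dots\cup I_i$ and $w$ elsewhere. The increment $w^i-w^{i-1}$ has mean zero and is independent of $w^{i-1}$. By (10) and the Cauchy–Schwarz inequality,

$$|\mathbb EJ(w^i)-\mathbb EJ(w^{i-1})|\le\frac L2\,\mathbb E\|w^i-w^{i-1}\|^2\le\frac L{2n}\int_{I_i}w(1-w)\,\mathrm d\mu.$$

Summation over $i$ proves (11). □

After their Lemma 3, the authors of [12] observe that an argument along geodesics would need a Lipschitz derivative only at binary controls. For $Y=L^1$, this seemingly weaker hypothesis is equivalent to the original one.

**Corollary 3** *If $J\colon K\to\mathbb R$ is differentiable and $J'$ is $L$-Lipschitz on $B$, then $J'$ is $L$-Lipschitz on $K$.*

*Proof* Given $U$ and $D$, choose increasing sets $D_t\subseteq D$ with $\mu(D_t)=t$ for $0\le t\le\mu(D)$. Let $u_t:=\chi_{U\triangle D_t}$. The function

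$$f(t):=J(u_t)-J(u_0)-J'(u_0)(u_t-u_0)$$

is continuous, and $|f(t+s)-f(t)|\le Lts+o(s)$ as $s\downarrow0$. This bound on the Dini derivatives gives $|f(t)|\le Lt^2/2$, which is (9). By Theorem 3, $J$ is the unique relaxation of its restriction to $B$, and the claim follows. □

## 4 Examples

### 4.1 A convex problem on which sum-up rounding fails

Let $r_k$ be the Rademacher function that alternates between $1$ and $-1$ on $2^k$ equal intervals. Let $\varphi$ be smooth, even, and convex, with $\varphi=0$ on $[-\frac12,\frac12]$ and $\varphi(1)=1$. We define

$$Q(w):=\int_0^1\Big(\int_0^t\big(w-\tfrac12\big)\,\mathrm d\mu\Big)^2\mathrm dt,\qquad J(w):=Q(w)+\sum_{k=1}^\infty\varphi\Big(\int_\Omega(2w-1)r_k\,\mathrm d\mu\Big).$$

For each $w\in L^1$, the arguments of $\varphi$ tend to zero as $k\to\infty$, and each is 2-Lipschitz in $w$. The sum is therefore locally finite, and $J$ is infinitely Fréchet differentiable on $L^1$.

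For $w\in K$, Bessel's inequality shows that at most three arguments have modulus greater than $\frac12$. Hence $J''$ is bounded on $K$, and $J$ satisfies the hypotheses of [12, Theorem 3]. Moreover, $J$ is strictly convex, with unique minimizer $w^*=\frac12$ and minimum $0$.

On $2^k$ equal cells, sum-up rounding maps $w^*$ to $u_k=(1\pm r_k)/2$, where the sign depends on the tie-breaking convention. These controls converge weakly-$*$ to $w^*$, yet $J(u_k)\ge1$ for every $k$. The gradients $J'(u_k)=Q'(u_k)\pm2\varphi'(1)r_k$ do not converge in $L^1$ either. Thus neither weak continuity of the objective nor complete continuity of its gradient is available.

Nevertheless, our results apply. The binary infimum is $0$, and every set $\{U\mid\mathcal J(U)<\alpha\}$ with $\alpha>0$ is contractible.

The infimum is not attained on $B$. This shows that Theorem 2 fails for $\varepsilon=0$. Taking $c=J$ and $\Lambda=\{0\}$ shows that Assumption 1.3 cannot be omitted from Theorem 1.

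### 4.2 The role of the smoothness assumptions

The $L^1$ norm is essential. The convex function $-P$ is Gâteaux differentiable on $K$, and it is $C^1$ on $K$ with respect to every $L^p$ norm with $p>1$. It vanishes on $B$ and has minimum $-\frac14$ on $K$. Even equality of the infima therefore fails under these weaker assumptions.

Theorem 3 does not hold for set functions that merely have continuous gradients. Since $Q>0$ on $B$, the set function $\mathcal J:=1/Q$ has a first-order Taylor expansion at every set, and $u\mapsto G_u$ is continuous. If $J$ were a differentiable extension, then $JQ-1$ would vanish on $B$. By Lemma 6, it would vanish on $K$. This is impossible at $w=\frac12$.

### 4.3 Source control and coefficient control

The Poisson source inversion problem in [12, Sect. 4.1] has a convex $C^1$ objective on $K$ and a bounded linear control-to-state map into $H_0^1$. All of its nonempty binary strict sublevel sets are therefore contractible. By Theorem 2, a single homeomorphism $K\to B$ nearly preserves both the objective and the state.

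Coefficient problems require care, and we make no claim about the elasticity example in [12]. Consider a bar with prescribed nonzero bounded stress $\sigma$ and two stiffnesses $0<p_0<p_1$. Its compliance satisfies (9) with $L=0$. By Theorem 3, its only differentiable relaxation is

$$J(w)=\int_\Omega\sigma^2\Big(\frac{1-w}{p_0}+\frac w{p_1}\Big)\mathrm d\mu.$$

Differentiability thus selects the harmonic mean of the stiffnesses, as homogenization does. Linear interpolation of the stiffness gives a different extension, which consequently cannot be differentiable on $K$ in the $L^1$ norm.

## 5 Conclusions and outlook

On a separable finite atomless measure space, the Taylor estimate behind binary trust-region descent determines a unique differentiable relaxation. Whenever a $C^1$ relaxation exists, the binary problem has the same infimum and the same mountain-pass levels between binary controls, and its strict sublevel sets have the same topological type. Up to any prescribed error, the two problems differ only by a homeomorphism. None of this requires compactness, although a particular scheme such as sum-up rounding may require it.

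Two questions remain open here. The first is whether Theorem 2 extends to feasible sets with regular equality constraints, for which we have obtained only a deformation retraction. The second is whether the homeomorphism can preserve a sufficiently smooth $J$ exactly once the nonbinary stationary points of $J$ and $-J$ are removed from $K$. Corollary 2.4 is a first step in that direction.

## References

1. Aumann, R.J., Shapley, L.S.: Values of Non-Atomic Games. Princeton University Press (1974)
2. Bessaga, C., Pełczyński, A.: On spaces of measurable functions. Studia Math. **44**, 597–615 (1972)
3. Bogachev, V.: Measure Theory. Springer, Berlin (2007)
4. Bonic, R., Frampton, J.: Differentiable functions on certain Banach spaces. Bull. Amer. Math. Soc. **71**, 393–395 (1965)
5. Bressan, A., Colombo, G.: Extensions and selections of maps with decomposable values. Studia Math. **90**, 69–86 (1988)
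6. De Blasi, F.S., Pianigiani, G.: Baire category and boundary value problems for ordinary and partial differential inclusions under Carathéodory assumptions. J. Differential Equations **243**, 558–577 (2007)
7. Deville, R., Matheron, E.: Pyramidal vectors and smooth functions on Banach spaces. Proc. Amer. Math. Soc. **128**, 3601–3608 (2000)
8. Diestel, J., Uhl, J.J.: Vector Measures. American Mathematical Society, Providence (1977)
9. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
10. Ferry, S.: The homeomorphism group of a compact Hilbert cube manifold is an ANR. Ann. of Math. **106**, 101–119 (1977)
11. Fryszkowski, A., Rzeżuchowski, T.: Continuous version of Filippov–Ważewski relaxation theorem. J. Differential Equations **94**, 254–265 (1991)
12. Hahn, M., Leyffer, S., Sager, S.: Binary optimal control by trust-region steepest descent. Math. Program. (2022). https://doi.org/10.1007/s10107-021-01733-z
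13. Henderson, D.W., Schori, R.: Topological classification of infinite dimensional manifolds by homotopy type. Bull. Amer. Math. Soc. **76**, 121–124 (1970)
14. Dugundji, J.: An extension of Tietze's theorem. Pacific J. Math. **1**, 353–367 (1951)
15. Manns, P., Hahn, M., Kirches, C., Leyffer, S., Sager, S.: On convergence of binary trust-region steepest descent. J. Nonsmooth Anal. Optim. **4**, 10164 (2023)
16. Manns, P., Kirches, C.: Multidimensional sum-up rounding for elliptic control systems. SIAM J. Numer. Anal. **58**(6) (2020)
17. Owen, G.: Multilinear extensions of games. Management Sci. **18**, P64–P79 (1972)
18. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. **133**, 1–23 (2012)
19. Toruńczyk, H.: Absolute retracts as factors of normed linear spaces. Fund. Math. **86**, 53–67 (1974)
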